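# One Test Is Enough: A Folk Theorem for Finitely Repeated Two-Player Games with Costly Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kovařík, Sauerberg, Hammond and Conitzer showed that paying to learn an AI agent's mixed strategy can fail to create any trust. They left dynamic games and sample-based simulation open. We study both in finitely repeated two-player games.

Suppose that one player can pay to run the other's agent on a hypothetical history and see one sampled action. For every finite simultaneous-move stage game with observed actions, we prove that every feasible, strictly individually rational payoff is attained in exact equilibrium, up to a total error that stays bounded as the horizon grows. The equilibrium uses at most one test, and no cheap talk, public randomisation or commitment to testing. The test may cost any fixed fraction below one half of the tester's largest total surplus. The agent may also learn at the outset that it is really deployed, with any fixed probability below one.

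In contrast, the option to buy the agent's *entire* mixed strategy is never used in the repeated trust game, at any horizon and any positive price, and no trust arises.

## 1 Introduction

An AI agent can be tested before anyone relies on it. Kovařík, Oesterheld and Conitzer [10] showed that a cheap test which predicts the agent's action helps both players in trust games. Kovařík, Sauerberg, Hammond and Conitzer [12] showed that this can fail once the agent has private coins and the test reveals only its mixed strategy. They identified classes of games where simulation still helps, and proved that recognising such games is NP-hard in general.

Real tests have further weaknesses. They show a tiny part of the agent's behaviour. They are expensive, and nobody is forced to run them. The agent may also be able to tell a test from deployment [9]. We show that in a long, finitely repeated two-player game with simultaneous moves, a single test can sustain cooperation despite all of these weaknesses, as long as deployment is not always recognised and the test costs less than half of the tester's surplus. Seeing little of the agent can even be essential.

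### 1.1 Illustrative Example

**A repeated loan.** Bob chooses a robot to play the trust game TG of [12] against Alice for $T$ rounds.

| | Cooperate | Defect |
|---|---|---|
| **Trust** | 20, 20 | −100, 100 |
| **Walk Out** | 0, 0 | 0, 0 |

If Alice walks out, she does not see what the robot would have done. We write TG² for the variant with two interchangeable Trust actions, such as lending by cheque or by transfer. Without simulation, backward induction leaves no trust in either game.

**Reading the whole robot is useless.** Alice will pay to read the robot's policy only if she is unsure which robot Bob chose. But Bob can move his random choice inside a single robot, where simulation cannot resolve it. This changes nothing against an Alice who does not simulate. Against one who does, it lets him keep the value of the information she paid for. So she never pays.

**Testing one decision works.** In TG², let Bob give his robot a secret bit. In the first two rounds the robot cooperates once and defects once, in an order set by the bit. Alice must predict the order through her choice of Trust action in round one. If she fails, the relationship ends. Otherwise they cooperate until round $T$.

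There are two possible paths of play, and on each the robot is tempted only in the last four rounds. Bob makes it cooperate at these four decisions on its own path, and defect at the four decisions of the path that it will never take. Sampling any of these eight decisions therefore reveals the bit.

Alice needs the bit, so she pays for a test. She does not care which decision she tests, so she picks one at random. A robot that cheats at one of its last decisions with probability $q$ gains at most $80q$. It also misleads Alice with probability $q/8$, in which case Bob loses about $20T$.

**Expensive tests.** Since the threatened loss grows with $T$, it is enough to test with probability of order $1/T$. The players can generate such a rare event through their own moves. The expected bill then stays bounded, even if a test costs order $T$.

**Robots that recognise deployment.** A robot that is certain of being deployed cannot be disciplined by tests. However, Alice does not know whether the robot is certain. The robots that remain in doubt thus play the role of the committed type in a reputation model [13].

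### 1.2 Outline and Contributions

Sections 2 and 3 define the model. Section 4 contains the results.

- Full simulation is never used in repeated games that divide a fixed surplus, under the tie-breaking convention of [12]. In TG and TG², no convention is needed (Theorem 1).
- Our main result is that one sampled action gives a folk theorem with bounded total error, under the conditions above (Theorem 2).
- TG itself falls outside Theorem 2. There, reading the action probabilities at one decision restores trust when tests are undetectable (Proposition 3).
- In TG², the testing probability and the permitted cost in Theorem 2 are optimal up to constant factors, and the condition on recognising deployment is necessary (Proposition 4).

Section 5 discusses earlier work, including the ideas that we borrow. Complete proofs are in the appendix.

## 2 Background

A **stage game** has finite action sets $A$ for Alice (player 1) and $B$ for Bob (player 2), and payoffs $u=(u_1,u_2)$. Moves are simultaneous. Some of Alice's actions may be designated as **walk-outs**. After a walk-out, Bob's action does not affect payoffs and is not recorded. All other actions are **engaging**, and after them both actions are recorded. A game without walk-outs is an ordinary normal-form game with perfect monitoring.

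Let $F$ be the convex hull of $u(A\times B)$, and let $\bar u_i=\max u_i$. The **minimax values** are
$$m_1=\min_{\beta\in\Delta(B)}\max_a u_1(a,\beta),\qquad m_2=\min_{\alpha\in\Delta(A)}\max_b u_2(\alpha,b),$$
attained by $\beta^{\min}$ and $\alpha^{\min}$. The feasible, **strictly individually rational** payoffs are
$$F^*=\{v\in F: v_1>m_1,\ v_2>m_2\}.$$

The game is played for $T$ rounds, and payoffs are summed. A **history** is the public record of earlier rounds, and $H$ is the set of histories of length less than $T$.

## 3 Full vs. Local Simulation

### 3.1 Definitions of Simulation Games

Each running copy of a robot receives a private **cue** from a finite set $S$ when it starts. The deployed copy's cue has law $P_{\rm dep}$. Each test copy receives an independent cue with law $P_{\rm test}$. A cue $s$ is **ambiguous** if $P_{\rm test}(s)>0$, and **revealing** otherwise. We write
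$$\eta=P_{\rm dep}(\text{the cue is ambiguous}).$$
The deployed copy thus knows that it is deployed with probability $1-\eta$. Undetectable tests correspond to $|S|=1$.

A **robot** is a map $\sigma:S\times H\to\Delta(B)$. Its actions are drawn with fresh coins that nobody can predict. As in [12], Bob privately draws one robot from a distribution $\mu$ of his choice, and makes no further moves.

**Definition 3.1 (Simulators).** Before any round, Alice may secretly simulate at a cost of $c>0$ per use. She may do so up to $Q$ times in total, where $Q\ge1$ is arbitrary. We consider three simulators.

- The **full simulator** reveals $\sigma$.
- The **local simulator** takes a history $h$ of her choice, draws $s'\sim P_{\rm test}$, and reveals the distribution $\sigma(s',h)$.
- The **sampling simulator** does the same, but reveals only one action drawn from $\sigma(s',h)$.

The full simulator is the mixed-strategy simulation of [12]. We call a use of either of the other two a **test**. For a language model, a test amounts to supplying a transcript and reading either the output probabilities or one output.

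### 3.2 Equilibrium

An **equilibrium** is a perfect Bayesian equilibrium of this game. That is, $\mu$ is optimal for Bob, and Alice acts optimally at every information set, given her belief about the robot. Her belief starts at $\mu$ and is updated by Bayes' rule whenever possible. It is always concentrated on robots consistent with her observations. Given the robot, she infers its cue by Bayes' rule.

In particular, Alice can commit neither to testing nor to her reaction to a test.

## 4 Effects of Simulation on Players' Welfare

### 4.1 Drawbacks of Full Simulation

**Definition 4.1 (Division game).** A stage game is a **division game** if every walk-out pays Alice less than $\bar u_1$, and there are $\lambda>0$ and $\rho$ such that $u_2+\lambda u_1\le\rho$ everywhere, with equality whenever Alice engages.

In such a game, engaging creates a fixed surplus, and the remaining choices divide it. TG and TG² are division games with $\lambda=2/3$ and $\rho=100/3$.

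**Theorem 1 (Full simulation is never used).** Consider a division game with the full simulator, and any $T$, $c>0$ and cue distributions. Suppose that either

- (a) after simulating, Alice breaks ties in Bob's favour, as in [12]; or
- (b) all engaging actions have the same payoffs.

Then Alice simulates with probability zero in every equilibrium. In TG and TG², she walks out in every round.

*Proof sketch.* Bob merges his robots into one, and adjusts it at the decisions that a non-simulating Alice never sees. An Alice who simulates is then willing to engage throughout, while her gross payoff falls by $c$. Bob gains at least $\lambda c$ whenever she simulates. ∎

### 4.2 A Folk Theorem

When $F^*\neq\varnothing$, let
$$\gamma^*=\tfrac12\sup\{w_1-m_1: w\in F^*\}.$$
This is half of the largest surplus per round that Alice can have in an individually rational outcome.

**Theorem 2 (One test is enough).** Consider a stage game with at least two engaging actions, the sampling or local simulator, and cue distributions with $\eta>0$. Let $v\in F^*$ and $0<\gamma<\gamma^*$. There are constants $C$ and $T_0$ such that, for all $T\ge T_0$ and all $c\in(0,\gamma T]$, there is an equilibrium in which:

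1. Alice tests at most once, and does so with probability at most $C/T$;
2. each player $i$'s expected total payoff, net of testing costs, is within $C$ of $Tv_i$.

If there are no walk-outs, then $F^*\ne\varnothing$ already implies that Alice has two actions. The theorem therefore covers every strictly individually rational payoff of every finite two-player normal-form game. This includes mutual cooperation in the finitely repeated prisoner's dilemma.

*Proof sketch.* The players first run a lottery that neither can bias, which calls an audit with probability $\Theta(1/T)$. In an audit, Alice must predict the robot's secret bit. The bit is encoded at a set of checkpoints, which include the last decisions of the paths without an audit. She tests a random checkpoint.

Play ends with a bonus phase that rewards Bob, followed by a finale that rewards Alice. Tests force robots with ambiguous cues to be generous in the finale. This prospect keeps Alice compliant, including during the bonus phase. The bonus in turn keeps robots with revealing cues compliant. Both closing phases have bounded length. ∎

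The theorem identifies all possible limit payoffs. In any equilibrium, average payoffs before testing costs lie in $F$. They are also at least $m$, because Alice can best respond round by round and Bob can use a maximin strategy with fresh coins. Under the assumptions of Theorem 2, the set of these averages thus converges to $\{v\in F:v\ge m\}$, the closure of $F^*$.

### 4.3 The Original Trust Game

In TG², Theorems 1 and 2 apply together. Full simulation yields $(0,0)$ at every price, while one sample yields $20T-O(1)$ for each player. TG has only one engaging action, but a similar contrast holds for the local simulator.

**Proposition 3 (Local simulation helps in TG).** Consider TG with the local simulator and $|S|=1$. If $T\ge25$ and $0<c\le8T$, there is an equilibrium with payoffs at least $(20T-73-c,\ 20T-4)$.

### 4.4 Limits of Testing

**Proposition 4 (Necessary conditions for trust).** Consider any equilibrium of TG or TG², with any of the three simulators. Let $p$ be the probability that Alice ever simulates.

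1. For every $n\le T$, her payoff is at most $20(T-n)+50\,pT\,(3/2)^n$.
2. She never trusts if $p=0$, or if $c>20T$, or if $\eta=0$ and the simulator is local or sampling.

By part 1, a payoff of $20T-O(1)$ requires $p=\Omega(1/T)$. In TG² we have $\gamma^*=10$, so the cost bound in Theorem 2 is within a factor of two of the best possible.

## 5 Related Work

The closest work is [12], whose two levels of randomisation we adopt. Its negative theorem concerns games in which the robot responds once to an observed action. Theorem 1 allows any horizon and simulation at any time, and uses a different argument. Kovařík et al. [10] and Várdy [19] study costly observation of pure strategies. Matsui [14] studies exogenous leaks of strategies in infinitely repeated games.

Recursive joint simulation yields a folk theorem [11], and mutual simulation supports cooperative program equilibria [6, 16]. In those models simulation is free, recursive and indistinguishable from reality. Chen et al. [5] analyse how tests discipline an agent that is unsure whether it is deployed. Our cues are a variant of the signals in [5, 9], with one signal for each running copy.

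Folk theorems for finitely repeated games need suitable stage equilibria [3, 4, 8]. They fail in the prisoner's dilemma and in trust games, where all stage equilibria pay the minimax values. These are the games in which Theorem 2 matters most. Known remedies include exogenous behavioural types [7, 13] and refundable deposits [18]. Our closing phases adapt the successive reward phases of [4, 8] and the reputation argument of [13], with the difference that Bob chooses the committed behaviour himself. Our punishments adapt those of [7].

Ben-Porath and Kahneman [2], Miyagawa et al. [15] and Rahman [17] motivate a costly monitor by checking whether she knows the outcome of another player's randomisation. We borrow this idea, and that of monitoring only rarely. Their monitors observe actions already taken, which cannot discipline a final round without transfers. Here the secret is stored in the robot's future and counterfactual decisions, so learning it inspects the end of the game in advance. Our lottery is a jointly controlled lottery in the sense of [1].

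## 6 Conclusion

In finitely repeated games, the value of simulation depends on how much it reveals. An Alice who knows the whole policy can only best respond to it, and in division games Bob exploits this until simulation is not worth buying. An Alice who has seen one decision can still credibly withdraw. Under the conditions of Theorem 2, this supports all strictly individually rational payoffs.

Theorem 2 is an existence result, and the uncooperative equilibria remain. The model also assumes that Alice can supply any history, and that the robot's only private state is its initial cue. Robots that accumulate private evidence during play, games with more players, and equilibrium selection are left open.

## References

[1] R. Aumann and M. Maschler, with R. Stearns. *Repeated Games with Incomplete Information*. MIT Press, 1995.

[2] E. Ben-Porath and M. Kahneman. Communication in repeated games with costly monitoring. *Games and Economic Behavior* 44, 2003.

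[3] J.-P. Benoît and V. Krishna. Finitely repeated games. *Econometrica* 53, 1985.

[4] J.-P. Benoît and V. Krishna. Nash equilibria of finitely repeated games. *International Journal of Game Theory* 16, 1987.

[5] E. O. Chen, A. Ghersengorin and S. Petersen. Imperfect recall and AI delegation. Working paper, 2024.

[6] E. Cooper, C. Oesterheld and V. Conitzer. Characterising simulation-based program equilibria. *AAAI*, 2025.

[7] D. Fudenberg and E. Maskin. The folk theorem in repeated games with discounting or with incomplete information. *Econometrica* 54, 1986.

[8] J. González-Díaz. Finitely repeated games: A generalized Nash folk theorem. *Games and Economic Behavior* 55, 2006.

[9] V. Kovařík, E. O. Chen, S. Petersen, A. Ghersengorin and V. Conitzer. AI testing should account for sophisticated strategic behaviour. arXiv:2508.14927, 2025.

[10] V. Kovařík, C. Oesterheld and V. Conitzer. Game theory with simulation of other players. *IJCAI*, 2023.

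[11] V. Kovařík, C. Oesterheld and V. Conitzer. Recursive joint simulation in games. arXiv:2402.08128, 2024.

[12] V. Kovařík, N. Sauerberg, L. Hammond and V. Conitzer. Game theory with simulation in the presence of unpredictable randomisation. arXiv:2410.14311, 2024.

[13] D. Kreps, P. Milgrom, J. Roberts and R. Wilson. Rational cooperation in the finitely repeated prisoners' dilemma. *Journal of Economic Theory* 27, 1982.

[14] A. Matsui. Information leakage forces cooperation. *Games and Economic Behavior* 1, 1989.

[15] E. Miyagawa, Y. Miyahara and T. Sekiguchi. The folk theorem for repeated games with observation costs. *Journal of Economic Theory* 139, 2008.

[16] C. Oesterheld. Robust program equilibrium. *Theory and Decision* 86, 2019.

[17] D. Rahman. But who will monitor the monitor? *American Economic Review* 102, 2012.

[18] G. Salizzoni, D. Mergoni Cecchelli, E. Plumb, M. Kamgarpour and G. Ashkenazi-Golan. Refundable deposits: How to restore cooperation in finitely repeated games. arXiv:2608.27536, 2026.

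[19] F. Várdy. The value of commitment in Stackelberg games with observation costs. *Games and Economic Behavior* 49, 2004.

## A Proof of Theorem 1 (Full Simulation)

Fix an equilibrium in which Alice simulates with probability $p>0$. We construct a profitable deviation for Bob.

Call a history $h$ *possible* if the robot's recorded actions have positive probability under $\mu$ when Alice plays her part of $h$. For a possible $h$ with $n$ rounds remaining, let $\bar\sigma(h)$ be the conditional law of the robot's next action. Let $U(h)$ be Alice's optimal continuation payoff, net of costs, if she arrives at $h$ without having simulated. Then $nm_1\le U(h)\le n\bar u_1$, and for every $a$,
$$U(h)\ \ge\ \mathbb E_{b\sim\bar\sigma(h)}\big[u_1(a,b)+U(h')\big], \tag{A.1}$$
where $h'$ is the resulting history.

Call $h$ *live* if, in equilibrium, she arrives there with positive probability without having simulated. Let $A(h)$ be the set of actions that she then takes with positive probability without simulating. These actions attain equality in (A.1). If she simulates at a live $h$ with positive probability, her expected gross continuation payoff from doing so is $U(h)+c$.

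**Claim A.1.** There is a robot $\tau$, ignoring its cue, such that:

1. $\tau(h)=\bar\sigma(h)$ whenever $h$ is live and $A(h)$ contains an engaging action;
2. from every live $h$, Alice's best-response value against $\tau$ is $U(h)$;
3. from every history that $\tau$ can produce, some best response engages in all remaining rounds.

*Proof.* Let $\varphi(\beta)$ be Alice's best payoff against $\beta$ among engaging actions. This function is continuous, has maximum $\bar u_1$, and satisfies $\varphi(\beta^{\min})\le m_1$. So for each $x\in[m_1,\bar u_1]$ there is $\beta_x$ with $\varphi(\beta_x)=x$. Walk-outs pay at most $m_1$, so some engaging action is a best response to $\beta_x$. To *deliver* $U(h)$ means to play $\beta_{U(h)/n}$ at $h$ and at all its extensions.

Define $\tau$ from the empty history onwards. At a live $h$ there are three cases.

- If $A(h)$ is empty, deliver $U(h)$.
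- If $A(h)$ contains an engaging action, play $\bar\sigma(h)$. Treat live successors recursively. At every other possible successor $h'$, deliver $U(h')$.
- If $A(h)$ is non-empty and contains only walk-outs, play $\beta_{U(h)/n}$. If Alice engages, keep playing it to the end. Treat the successors that follow a walk-out as in the second case.

Define $\tau$ arbitrarily elsewhere. Property 1 is immediate. Properties 2 and 3 follow by backward induction. In the second case, they follow from (A.1) and its equality for the engaging action in $A(h)$. In the third case, engaging optimally gives exactly $U(h)$, while walking out gives at most $U(h)$ by (A.1). ∎

Suppose that Bob deviates to $\tau$. By property 1, play up to the moment of simulation has the same distribution as in equilibrium. This includes the plays in which Alice never simulates.

Suppose that she simulates at a live $h$ with $n$ rounds remaining. In equilibrium, Bob's expected continuation payoff is at most $n\rho-\lambda(U(h)+c)$. Against $\tau$, under assumption (a), it is $n\rho-\lambda U(h)$. So the deviation gains at least $\lambda cp>0$, a contradiction.

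Under assumption (b), we make engaging strictly optimal. Choose $b^*$ against which engaging pays Alice $\bar u_1$. Let $\tau^\varepsilon$ follow $\tau$, except that for each $t\le T$, with probability $\varepsilon^t$, it switches permanently to $b^*$ in round $t$. By Kuhn's theorem, this mixture is equivalent to a robot.

Consider a history in round $t$ that $\tau^\varepsilon$ can produce. If $\tau$ cannot produce it, the switch has happened, and engaging is strictly optimal. Otherwise, compare an always-engaging best response to $\tau$ with any strategy that walks out now.

- If the robot never switches, the former is weakly better.
- If it switches by round $t$, the former is better by at least a positive constant.
- If it switches later, the former is worse by at most a constant.

The posterior probability of the third case is at most $\varepsilon/(1-\varepsilon)$ times that of the second. So for small $\varepsilon$, an informed Alice always engages. As $\varepsilon\to0$, Bob's payoff tends to the one computed above, which is again a contradiction.

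The statement about TG and TG² now follows from Proposition 4, whose proof does not use Theorem 1. ∎

## B Proof of Theorem 2 (Folk Theorem)

By positive affine changes of utility, rescaling $c$ and $\gamma$ accordingly, we may assume that all stage payoffs lie in $[0,1]$. Since $F^*\neq\varnothing$, we have $\bar u_1>m_1$, and hence $|B|\ge2$. A count of "remaining rounds" always includes the current round.

### B.1 Auxiliary Results

A *plan* specifies Alice's behaviour wherever she has not herself deviated. A *surprise* is an observation that has probability zero under her current belief.

**Lemma B.1.** Let $\mu$ have finite support, and let a plan be a best response to $\mu$. Suppose that after each surprise along the plan, the rest of the plan is a best response to some robot consistent with her observations. Then the plan extends to a strategy that satisfies Alice's equilibrium condition.

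*Proof.* After such a surprise, let her believe in that robot, and use Bayes' rule between surprises. A best response is optimal at every information set that it reaches with positive probability. After her own deviations, use Bayes' rule where possible, and choose any consistent robot after a surprise. Her behaviour there can be defined by backward induction, since the numbers of rounds and tests are bounded. ∎

Bob cannot cause Alice to deviate, so his payoffs depend only on her plan.

We will use the following observation to find consistent robots. Suppose that no history she has tested equals or extends the current one. Then any behaviour strategy $\tau$ for the remaining rounds is played by some consistent robot: take any consistent robot and overwrite its future decisions, for all cues. Against a known robot, further tests are worthless.

**Lemma B.2.** For each $x\in F$ there is a sequence of action profiles, the *$x$-schedule*, such that any $n$ consecutive terms pay each player $i$ within $4$ of $nx_i$.

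*Proof.* Write $x$ as a convex combination of the payoffs of three profiles. A profile's *excess* after $n$ steps is its number of uses minus $n$ times its weight. Always choose a profile of least excess. Excesses sum to zero, so none ever exceeds $1$, and the positive ones sum to at most $2$. The payoff error is therefore at most $2$ on prefixes, and at most $4$ on intervals. ∎

**Lemma B.3 (Threats).** Let $y$ belong to $F^*$ or be the payoff of a stage Nash equilibrium. There is $D\ge0$ such that, for every $n$, the $n$-round game without simulation has behaviour strategies $\pi$ for Alice and $\tau$ for Bob with the following properties:

1. $\pi$ is a best response to $\tau$ after every history;
2. no strategy earns Bob more than $ny_2+D$ against $\pi$.

*Proof.* For a stage equilibrium, repeat it and take $D=0$. For $y\in F^*$, choose integers $N$ and $N'$ with
$$N(y_2-m_2)\ge5,\qquad N'(\bar u_1-m_1)\ge N+5.$$
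If $n\le N+N'$, repeat a stage equilibrium. Otherwise, use three phases.

- *Punishment.* For $N$ rounds, Alice plays $\alpha^{\min}$ and Bob plays a fixed pure action. Let $g\in[0,N]$ be her realised payoff in this phase.
- *Recovery.* They follow the $y$-schedule until $N'$ rounds remain. If Alice departs from it, Bob plays $\beta^{\min}$ to the end, and she best responds.
- *Settlement.* Bob repeats a mixed action $\beta$ with $N'\max_a u_1(a,\beta)=N'\bar u_1-g$, and Alice best responds.

Such a $\beta$ exists by continuity, because $N'\bar u_1-g\ge N'm_1+5$. If Bob is seen to deviate during punishment, or during recovery while Alice complies, the construction restarts with the remaining horizon. All other deviations are ignored.

During recovery with $n'$ rounds remaining, compliance gives Alice at least
$$(n'-N')y_1-4+N'm_1+5\ \ge\ n'm_1+1,$$
and departing gives her at most $n'm_1+1$. During punishment, all her actions give the same total, because the settlement offsets $g$. This proves property 1.

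Bob expects at most $m_2$ from each punishment round. A recovery stretch of $j$ rounds, possibly ending in his deviation, gives him at most $jy_2+5$. Each such stretch follows a complete punishment phase, whose shortfall relative to $Ny_2$ is at least $5$. At most $N+N'$ rounds belong to neither phase. So property 2 holds with $D=N+N'$. ∎

### B.2 The Construction

**Constants.** Fix a stage Nash equilibrium, with payoff $e\ge m$. Choose $w\in F^*$ with $w_1-m_1>2\gamma$.

Choose $y\in F^*$ with $y_2<\min(v_2,w_2)$. To find one, take whichever of $v$ and $w$ is worse for Bob, and move it slightly towards $u(\alpha^{\min},b)$ for any $b$. Put
$$d=\min(y_2,e_2),\qquad \delta=\tfrac12\big(\min(v_2,w_2)-d\big)>0.$$
Lemma B.3, applied to $y$ or $e$, gives a **threat** that holds Bob to $nd+D$ over any $n$ remaining rounds. When $e_2=m_2$, it is simply reversion to the stage equilibrium.

Choose integers $J$, $K$ and $L$, in this order, such that
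$$J(\bar u_2-d)\ge D+6,\qquad \eta K(\bar u_1-m_1)\ge J+6, \tag{B.1}$$
$$L\ge J+K,\qquad 2\delta L\ge J+K+D+5. \tag{B.2}$$
Let $M=2L+1$, and let $\kappa$ be the least positive value of $P_{\rm test}$. None of these constants depends on $T$ or $c$. Finally, let $r$ be the largest integer with
$$2^r\le \frac{\delta\kappa T}{LM}. \tag{B.3}$$
Then $r=O(\log T)$. We take $T$ large, so that in particular $r\ge1$ and $4r+2<T-L$.

Fix distinct actions $b^0,b^1$ of Bob, and a pure best response $a^\circ$ to $b^0$. Fix distinct engaging actions $a^0,a^1$, labelled so that $a^1\neq a^\circ$. Let $(a^*,b^*)$ maximise $u_1$. Since $\bar u_1>m_1$, the action $a^*$ is engaging.

**The finale.** Consider the following auxiliary $K$-round game. Bob is *bound* with probability $\eta$ and *free* otherwise, and only he knows which. As long as every outcome has been $(a^*,b^*)$, the bound Bob plays $b^*$, while Alice and the free Bob choose their actions. After the first other outcome, the stage equilibrium is played in all remaining rounds.

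This game is finite and has perfect recall. Fix a Nash equilibrium of it in behaviour strategies. Alice could insist on $a^*$, and the free Bob could avoid $b^*$ in the first round. So their equilibrium payoffs satisfy
$$E_1\ge Km_1+\eta K(\bar u_1-m_1)-1,\qquad E_2\ge Kd-1. \tag{B.4}$$
If $\eta=1$, there is no free Bob, and $E_2$ is not needed.

**The protocol.** Play has five phases. The first two form the *opening*.

1. *Lottery.* There are at most $r$ blocks of four rounds. In the first round of a block, Alice plays $a^i$ and the robot plays $b^{i'}$, for independent fair bits $i$ and $i'$. They then play the other three profiles of $\{a^0,a^1\}\times\{b^0,b^1\}$ in a fixed order. The lottery ends after the first block with $i\ne i'$. If the bits agree in all $r$ blocks, it ends in an **audit**.
2. *Handshake.* For its secret bit $\theta$, the robot plays $b^\theta$ and then $b^{1-\theta}$. Without an audit, Alice plays $a^0$ twice. In an audit, she must play $a^\theta$ and then $a^{1-\theta}$.
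3. *Main phase.* They follow the $v$-schedule, or the $w$-schedule after an audit, until $J+K$ rounds remain.
4. *Bonus.* They play a fixed profile maximising $u_2$ for $J$ rounds.
5. *Finale.* They play the auxiliary equilibrium. The robot acts as the bound Bob if its cue is ambiguous, and as the free Bob otherwise.

The total payoffs in a lottery block, or in a successful handshake, do not depend on the bits.

**Checkpoints.** Each complete lottery history $\ell$ has two *paths*, indexed by $\theta$. Path $\theta$ consists of the successful handshake with bit $\theta$, the main phase, the bonus, and $K$ rounds of $(a^*,b^*)$.

The *checkpoints of $\ell$* are the histories at which the last $L$ rounds of these two paths begin. If $\ell$ is not an audit, then $\ell$ itself is also a checkpoint. So $\ell$ has at most $M$ checkpoints.

Each checkpoint $h$ has two distinct *code actions*, $k_0(h)$ and $k_1(h)$. For $h=\ell$, put $k_\theta(h)=b^\theta$. For $h$ on path $\theta$, let $k_\theta(h)$ be the robot's next action on that path, and let $k_{1-\theta}(h)$ be any other fixed action.

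**Bob's strategy.** Bob draws one of two robots $\sigma^0,\sigma^1$ uniformly. Robot $\sigma^\theta$ follows the protocol with bit $\theta$. Given an ambiguous cue, it also plays $k_\theta(h)$ at every checkpoint $h$. This agrees with the protocol wherever both rules apply. In all remaining cases it plays $\beta^{\min}$, and in particular it does so after Alice violates one of phases 1–4.

**Alice's plan.** For $z\in\{0,1\}^r$ and $1\le j\le r$, let $\ell(z,j)$ be the lottery history in which the robot's bits are $z_1,\dots,z_j$ and the first disagreement is in block $j$. Let $\ell(z,0)$ be the audit history with bits $z$. Put $p_j=2^{-j}$ for $j\ge1$, and $p_0=2^{-r}$. These weights sum to one.

Alice follows the protocol, and tests only at an audit $\ell(z,0)$. There she draws $j$ with probability $p_j$, and tests a uniformly random checkpoint $h$ of $\ell(z,j)$. If the answer is $k_\theta(h)$, she uses $\theta$ in the handshake. For the local simulator, we identify an action with its point mass.

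She reacts to surprises as follows.

- If the answer is neither code action, she plays $a^\circ$ twice and then starts the threat.
- If she sees the robot violate the opening or the main phase, she starts the threat. This includes a mismatch in the audit handshake.
- She ignores the robot's actions in the bonus phase. In the finale, she follows the auxiliary equilibrium whatever happens.

### B.3 Alice's Incentives

**Claim B.4.** For large $T$, Alice's plan is a best response to Bob's strategy.

*Proof.* A test can reveal at most $\theta$, since it is independent of the deployed copy's cue and coins. Every test cue is ambiguous, so a test at any checkpoint does reveal $\theta$. We check her decisions backwards.

Before the finale, the robot's play does not depend on its cue. After the handshake, its play does not depend on $\theta$. So her finale strategy is optimal, and tests after the handshake are useless.

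A violation before the finale, with $n$ rounds remaining, gives her at most $nm_1+1$, even if she knows $\theta$. In the main and bonus phases, (B.4) and (B.1) show that compliance gives her at least
$$nm_1-4-J+\eta K(\bar u_1-m_1)-1\ \ge\ nm_1+1 .$$

At an audit, $n=T-4r$ rounds remain. A successful handshake leads to a gross continuation payoff $R\ge nw_1-(J+K+6)$. For large $T$,
$$R-(nm_1+1)\ \ge\ 2\gamma T\ \ge\ 2c .$$
Without knowing $\theta$, she succeeds with probability at most one half, and gets at most $(R+nm_1+1)/2\le R-c$. So testing is optimal, and all checkpoints are equally good.

Elsewhere in the opening, compliance beats violation by at least $\min(v_1-m_1,\gamma)T-O(\log T)>0$. Both lottery bits give her the same payoff, since the robot's bit is fair and only agreement matters. Finally, knowing $\theta$ helps only at an audit, so testing earlier is no better than waiting for one. ∎

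**Claim B.5.** The plan satisfies the condition on surprises in Lemma B.1.

*Proof.* If her test answer, if any, was a code action, then a surprising move takes the history off every path. No checkpoint lies ahead, so she may believe in any behaviour strategy for the remaining rounds.

- When she starts or continues the threat, she believes in the strategy $\tau$ of Lemma B.3.
- After a surprise in the bonus phase, she believes that the robot continues as if it had complied. In the finale, this robot uses the behaviour strategy equivalent to the mixture of the bound and free Bob. Her plan is then optimal as in Claim B.4.
- After a surprise in the finale, she believes that the robot plays the stage equilibrium.

It remains to treat an answer that is neither code action. Here she believes that the robot will play $b^0$ twice, and then $\tau$ regardless of those two rounds. This robot never completes a handshake. It therefore never reaches the tested checkpoint, where we define it to fit the answer. Her plan is a best response to it.

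If she is surprised in the first of these two rounds, the history leaves both paths, because $a^\circ\ne a^1$. After the second round it has left both paths in any case, because she has repeated an action. So she can keep the same belief about future play. ∎

### B.4 Bob's Incentives

Fix any robot $\sigma$ and any cue $s$ with $P_{\rm dep}(s)>0$. All probabilities below are conditional on the deployed cue being $s$. Let $V_s$ be Bob's conditional payoff from $\sigma^0$, which equals that from $\sigma^1$. We use two events.

- *Failure:* Alice receives an answer that is not a code action, or sees a violation or mismatch in the opening.
- *Cheating:* $s$ is ambiguous, the opening succeeds, and the robot's first observed departure from the protocol is at a checkpoint in the last $L$ rounds.

**Claim B.6.** For large $T$, Bob's conditional payoff from $\sigma$ is at most
$$V_s-\delta T\,\Pr(\text{failure})+L\,\Pr(\text{cheating}).$$

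*Proof.* For a history $h$ that conforms to the protocol, let $V_s(h)$ be Bob's expected total payoff if both sides follow the protocol from $h$ and any audit succeeds. Alice's lottery bits are fair, and block and handshake payoffs do not depend on the bits. So $V_s(h)$ is a martingale while the protocol is followed, however the robot chooses its bits. It suffices to bound Bob's gain relative to $V_s(h)$ at the first failure or observed departure.

After a failure, his expected total is at most $4r+2+dT+D$. Throughout the opening,
$$V_s(h)\ge(d+2\delta)T-(4r+J+K+6).$$
So a failure loses at least $\delta T$ for large $T$.

A departure in the main phase, with $n$ rounds remaining, gives a continuation payoff of at most $nd+D+1$.

Suppose that $s$ is revealing. By (B.4) and (B.1), compliance in the main phase gives at least
$$(n-J-K)d-4+J\bar u_2+Kd-1\ \ge\ nd+D+1.$$
Departures in the bonus phase gain nothing, since Alice ignores them and Bob already gets $\bar u_2$. In the finale, the free Bob's strategy is a best response.

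Suppose that $s$ is ambiguous. If $n>L$, then by (B.2) compliance gives at least
$$n(d+2\delta)-(J+K+4)\ \ge\ nd+D+1.$$
Once the finale has reverted to the stage equilibrium, departures gain nothing. Every other departure is cheating, and gains at most $L$. ∎

**Claim B.7.** $\Pr(\text{cheating})\le (M2^r/\kappa)\Pr(\text{failure})$.

*Proof.* We may assume that $s$ is ambiguous. Draw the deployed copy's actions $\omega(h)\sim\sigma(s,h)$ in advance, independently over all histories.

Let $X$ be the sequence of actions that $\omega$ produces if Alice follows the lottery and her bits always agree with the robot's. End the sequence at the robot's first handshake action, or at an earlier violation. Then $X$ depends on $\omega$ only at histories that are not checkpoints. It is also independent of Alice's actual bits. We prove the inequality conditional on $X$.

If $X$ contains a violation, failure has probability at least $2^{-r}$. The inequality follows because $M/\kappa\ge1$.

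Otherwise, $X$ determines lottery bits $z$ and a handshake bit $\theta$. Put
$$\varepsilon_j=\sum_{h\text{ a checkpoint of }\ell(z,j)}\big(1-\sigma(s,h)(k_\theta(h))\big).$$
Alice's bits first disagree with $z$ in block $j$ with probability $p_j$, and never disagree with probability $p_0$. In each case the lottery history is $\ell(z,j)$, unless a failure occurs first. If $\omega$ agrees with $k_\theta$ at all checkpoints of that history, then the robot uses handshake bit $\theta$ and does not cheat. A union bound gives
$$\Pr(\text{cheating}\mid X)\le\sum_{j=0}^r p_j\varepsilon_j .$$

On the other hand, an audit occurs with probability $2^{-r}$. Alice then tests each checkpoint $h$ of $\ell(z,j)$ with probability at least $p_j/M$. The test copy receives cue $s$ with probability at least $\kappa$. Given that cue, under either simulator, the answer differs from $k_\theta(h)$ with probability at least $1-\sigma(s,h)(k_\theta(h))$. Such an answer causes a failure, because the deployed copy plays $b^\theta$. Hence
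$$\Pr(\text{failure}\mid X)\ge\frac{\kappa}{M2^r}\sum_{j=0}^r p_j\varepsilon_j .$$
The claim follows from the last two displays. ∎

### B.5 Completing the Proof

By Claims B.6 and B.7 and by (B.3), no robot earns more than $V_s$ for any cue $s$. So Bob's strategy is optimal. By Claims B.4 and B.5 and Lemma B.1, we obtain an equilibrium.

Alice tests at most once, with probability $2^{-r}<2LM/(\delta\kappa T)$.

If the lottery ends with a disagreement in block $j$, each player's total is within $4j+J+K+6$ of $Tv_i$. After an audit, it is within $T+c\le2T$. Since $\sum_j j2^{-j}\le2$, the expected error is at most
$$J+K+14+\frac{4LM}{\delta\kappa}.$$
We can take this constant as $C$. ∎

## C Proofs for Sections 4.3 and 4.4 (Trust Games)

### C.1 Proof of Proposition 3

On path $\theta\in\{0,1\}$, Alice walks out in round $1+\theta$ and trusts in every other round, and the robot cooperates whenever it is trusted. The checkpoints are the last four decisions of each path.

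Bob draws $\theta$ uniformly. Robot $\sigma^\theta$ defects with probability $1/10$ at the checkpoints of path $\theta$, and with probability $0$ at those of the other path. It cooperates at the earlier decisions of path $\theta$ at which Alice is due to trust. It defects everywhere else.

Before round one, Alice tests a uniformly random checkpoint. If the defection probability is $1/10$, she follows that checkpoint's path. If it is $0$, she follows the other path. After any other answer, or any observed defection, she walks out for good.

With $k\le4$ rounds remaining on the path, the continuation payoffs are $(8g_k,28g_k)$, where $g_k=\sum_{i<k}0.9^i$. In particular, $g_3=2.71$ and $g_4=3.439$. So Alice's gross payoff is
$$R=20(T-5)+8g_4>20T-73,$$
and Bob's payoff is $20(T-5)+28g_4>20T-4$.

*Alice's incentives.* Following the correct path is optimal, since leaving it gives her at most $0$ from then on. Without an initial test, her first move fits only one path, so she gets at most $R/2$. Testing is optimal because $c\le8T\le R/2$.

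After a surprise, she believes that the robot will defect at every future decision, except possibly the tested one. She cannot reach that decision against such a robot, so walking out is optimal. Lemma B.1 applies.

*Bob's incentives.* Suppose that a robot's defection probability at some checkpoint is outside $\{0,1/10\}$. Then it earns at most
$$\tfrac78\big(20(T-2)+100\big)<20T-4,$$
since $T\ge25$.

Any other robot induces Alice to follow one of the paths, and we apply backward induction along it. At a checkpoint, defecting gives $100$, while cooperating gives at most $20+28g_3<100$. So $1/10$ is the better of the two permitted probabilities. At earlier decisions, cooperating gives at least $20+28g_4>100$, and is optimal. Hence no robot does better than $\sigma^0$ and $\sigma^1$. ∎

### C.2 Proof of Proposition 4

Let $x_t$ be the probability that Alice trusts and the robot cooperates in round $t$. Let $x'_t$ be the probability that she trusts and it defects. Put $Z_t=\sum_{j\ge t}x_j$.

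From round $t$ on, Alice could walk out and stop simulating. Therefore
$$100\sum_{j\ge t}x'_j\le20Z_t. \tag{C.1}$$
It follows that Bob's equilibrium payoff from rounds $t,\dots,T$ is at most $40Z_t$.

Let Bob modify each of his robots so that it defects at every decision of round $t$. Couple the two plays by using the same randomness. With probability at least $1-p$, Alice does not simulate before her move in round $t$, and the plays agree up to and including that move. Bob's stage payoffs lie in $[0,100]$, so the modification gains at least
$$80x_t-40Z_{t+1}-100pT.$$
This cannot be positive, so $Z_t\le\frac32Z_{t+1}+\frac54pT$. Since $Z_{T+1}=0$, we obtain
$$Z_{T-n+1}\le\tfrac52\,pT\,(3/2)^n.$$
Alice's payoff is at most $20(T-n)+20Z_{T-n+1}$, which proves part 1.

If $p=0$, then $Z_1=0$, and (C.1) shows that she never trusts. If $c>20T$, simulating gives her a negative continuation payoff, so $p=0$.

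Finally, suppose that $\eta=0$ and the simulator is local or sampling. Bob can then make the modification only at revealing cues. It applies to the deployed copy with probability one, and it changes no test answer. The argument above therefore holds with $p$ replaced by $0$. ∎
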